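\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf The number of solutions and the maximal degree of generalized polynomial complementarity problems over the semidefinite cone}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study the {\it generalized polynomial complementarity problem} (GPCP) given by two maps of degrees $p,q\ge1$ over the cone of real positive semidefinite $r\times r$ matrices, whose dimension is $n=r(r+1)/2$. We first determine the largest possible number of nondegenerate solutions, up to a factor $2^{O(r)}$ that does not depend on $p$ and $q$. Then we determine, with the same accuracy, the largest absolute topological degree of a cone ${\bf R}_0$-tensor pair. For fixed $p,q$ and $r\to\infty$, both quantities equal $\gamma^{n+o(n)}$, where
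$$\gamma=\frac{\pi pq}{(p+q)\sin\frac{\pi p}{p+q}}.$$
The one exception is that the degree vanishes when $p,q$ are even and $n$ is odd. In particular, there are linear transformations whose semidefinite linear complementarity problem has $(\pi/2)^{n+o(n)}$ solutions for almost every constant term, and the base $\pi/2$ is best possible.

\section{Introduction}

Let $K\subset\R^n$ be a closed convex cone with dual cone $K^*$. Consider two polynomial maps, written in tensor notation as
$$F(x)=\sum_{k=1}^{m-1}\mathcal A^{(k)}x^{m-k}+{\bf a},\qquad G(x)=\sum_{k=1}^{l-1}\mathcal B^{(k)}x^{l-k}+{\bf b},$$
and put $p:=m-1\ge1$ and $q:=l-1\ge1$. The {\it generalized polynomial complementarity problem} (GPCP) of Ling, Ling and He \cite{LLH} asks for $x\in\R^n$ with
\begin{equation}\label{gpcp}
F(x)\in K,\qquad G(x)\in K^*,\qquad\langle F(x),G(x)\rangle=0.
\end{equation}
We call such an $x$ a solution of $(F,G)$. When $F(x)=x$ and $K=\R^n_+$, this is Gowda's polynomial complementarity problem \cite{G17}, which includes the {\it linear complementarity problem} (LCP).

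It is shown in \cite{LLH} that the leading pair $(\mathcal A^{(1)},\mathcal B^{(1)})$ controls the solution set. That set is compact if the pair is ${\bf R}_0^K$, and a degree argument shows that it is nonempty under stronger hypotheses. More generally, an ${\bf R}_0^K$-pair has an integer degree (cf.\ \cite{CGT,G17,PN}). Its absolute value is a lower bound for the number of solutions, for all lower-order tensors and almost all $({\bf a},{\bf b})$. This leads to two quantitative questions. How many solutions can \eqref{gpcp} have, and how many can its leading pair force?

Both questions have been studied on the orthant. The count of solutions there is governed by B\'ezout's theorem \cite{HIST,PN}. Howe and Stone \cite{HS} found LCPs of exponentially large degree, Morris \cite{Mo} gave further bounds and examples, and Stewart \cite{St} exhibited degrees asymptotic to $2^n/\sqrt{2\pi n}$. So for the LCP both quantities have exponential growth rate $2$.

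In this paper $K$ is the cone $\Sy^r_+$ of real positive semidefinite $r\times r$ matrices, so that $n=r(r+1)/2$. The case $F(x)=x$, $q=1$ is the semidefinite LCP \cite{GS}. Here the obvious estimates are far apart. Placing an LCP on the diagonal gives only $2^{O(\sqrt n)}$ solutions, while B\'ezout's theorem for $FG+GF=0$ allows $2^n$. We know of no earlier work that determines the real growth rate.

Let $N_r(p,q)$ be the largest number of nondegenerate solutions of \eqref{gpcp} over $\Sy^r_+$. Let $\Delta_r(p,q)$ be the largest absolute degree of an ${\bf R}_0^K$-pair of orders $(p+1,q+1)$. We compare both with an explicit lattice path count $D_r(p,q)$, defined in \eqref{D}, and obtain three results.
\begin{itemize}
\item[(i)] For all $r,p,q\ge1$, we have $4^{-r}D_r(p,q)\le N_r(p,q)\le D_r(p,q)$.
\item[(ii)] If $p,q$ are even and $n$ is odd, then $\Delta_r(p,q)=0$. In every other case with $r\ge2$,
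$$256^{-r}\,\frac{D_r(p,q)}{\max\{p,q\}}\le\Delta_r(p,q)\le\frac{2D_r(p,q)}{\max\{p,q\}}.$$
\item[(iii)] For fixed $p,q$,
\begin{equation}\label{gamma}
\lim_{r\to\infty}D_r(p,q)^{1/n}=\gamma(p,q):=\frac{\pi pq}{(p+q)\sin\frac{\pi p}{p+q}}.
\end{equation}
\end{itemize}
Thus $\gamma(1,1)=\pi/2$ plays the role for the semidefinite LCP that $2$ plays for the LCP.

The closest earlier work concerns complex solutions. The coefficients of $D_r$ are sums of algebraic degrees of semidefinite programming, introduced by Nie, Ranestad and Sturmfels \cite{NRS} and computed in general by von Bothmer and Ranestad \cite{BR}. Our upper bound adapts their computation. The main work here is in the lower bounds, where a fraction $2^{-O(r)}$ of the complex solutions must be made real, semidefinite and of the same index. Several known ideas enter. Lattice paths describe initial ideals of symmetric minors \cite{Co}. Degenerations have been used to produce real solutions \cite{Stu} and to compute signed counts \cite{SS}. Cutting a grid of zeros by parallel hyperplanes is the device behind the extremal vector fields of Khovanskii \cite{Kh}.

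Section \ref{S2} collects the definitions and the facts we need about the degree. Section \ref{S3} proves the upper bounds and (iii). Section \ref{S4} constructs problems with many solutions and computes their indices. Section \ref{S5} turns them into pairs of large degree. Section \ref{S6} lists what remains open.

\medskip
{\bf Notation}. We identify the space $\Sy^r$ of real symmetric matrices isometrically with $\R^n$. We write $X\succeq0$ and $X\succ0$ for positive semidefiniteness and definiteness, $X_{II}$ for a principal submatrix, and ${\rm Id}$ for the identity matrix. We put $[r]:=\{1,\dots,r\}$. For $I\subset[r]$ we put $I^c:=[r]\setminus I$ and $w(I):=\sum_{i\in I}i$, so that $w(I)+w(I^c)=n$. A tensor is identified with the homogeneous map it defines. The {\it leading pair} $(F^\infty,G^\infty)$ consists of the homogeneous parts of $F$ and $G$ of degrees $p$ and $q$. Finally, $\pi_d(\xi):=(\xi-1)(\xi-2)\cdots(\xi-d)$, applied to vectors coordinatewise.

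\section{Preliminaries}\label{S2}

Let $P_K$ be the projection onto $K=\Sy^r_+$, and put $\Phi(X,Y):=X-P_K(X-Y)$. Then $\Phi(X,Y)=\Phi(Y,X)$, and the zero set of $\Phi$ is
$$\M:=\{(X,Y)\mid X\succeq0,\ Y\succeq0,\ XY=0\}.$$
So the solutions of $(F,G)$ are the zeros of the {\it natural map} $\Phi(F,G)$.

Let $\M^\circ$ be the part of $\M$ where $X-Y$ is nonsingular. Near $\M^\circ$ the map $\Phi$ is smooth, and it is a submersion because $\Phi(X+H,Y+H)=\Phi(X,Y)+H$. Hence $\M^\circ$ is a manifold of dimension $n$. The map $(X,Y)\mapsto X-Y$ sends the semialgebraic set $\M\setminus\M^\circ$ injectively into the singular matrices. That set is therefore a finite union of manifolds of dimension less than $n$.

\begin{definition}
A homogeneous pair $(F^\infty,G^\infty)$ is an {\it ${\bf R}_0^K$-pair} if $0$ is its only solution \cite{LLH}. Its {\it degree} is the Brouwer degree of $\Phi(F^\infty,G^\infty)$ on a ball about $0$.

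A solution $x$ of $(F,G)$ is {\it nondegenerate} if $(F(x),G(x))\in\M^\circ$ and the Jacobian determinant of $\Phi(F,G)$ at $x$ is nonzero. The sign of this determinant is the {\it index} $\ind_{F,G}(x)$.
\end{definition}

The condition on the Jacobian says that $\Psi:=(F,G)$ is transversal to $\M^\circ$ at $x$. Nondegenerate solutions persist, with their indices, under small changes of the data.

\begin{lemma}\label{chart}
Let $\chi$ be an immersion of a connected open subset of $\R^n$ into $\M^\circ$. There is a sign $\kappa$ such that $\ind_{F,G}(x)=\kappa\sgn\det[\chi'(u),\Psi'(x)]$ whenever $x$ is nondegenerate and $\Psi(x)=\chi(u)$.
\end{lemma}

\begin{proof}
For $2n\times n$ matrices $Z$, both $\det(\Phi'(\chi(u))Z)$ and $\det[\chi'(u),Z]$ define nonzero alternating $n$-forms on the quotient of $\R^{2n}$ by the tangent space of $\M^\circ$. Their ratio is a continuous function of $u$ without zeros.
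\end{proof}

\begin{lemma}\label{generic}
\begin{itemize}
\item[\rm(i)] The ${\bf R}_0^K$-pairs form an open set on which the degree is locally constant. If the leading pair of $(F,G)$ is ${\bf R}_0^K$ and all solutions are nondegenerate, then there are finitely many solutions, and their indices add up to the degree of the leading pair.
\item[\rm(ii)] Fix all data except $({\bf a},{\bf b})$. For almost all $({\bf a},{\bf b})$, all solutions are nondegenerate. If $F(x)=x$, this holds for almost all ${\bf b}$.
\item[\rm(iii)] Almost every homogeneous pair $(F,G)$ is ${\bf R}_0^K$ and is such that all solutions of $(F,G-{\rm Id})$ are nondegenerate.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim in (i) follows from the compactness of the unit sphere. For the second, multiply the lower-order terms by $\tau\in[0,1]$. The solutions stay bounded by \cite[Proposition 4.2]{LLH}, so homotopy invariance applies.

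Items (ii) and (iii) follow from the parametric transversality theorem, applied to the manifolds making up $\M$. In each case, evaluation is a submersion as a function of $x$ and the varying data. In (iii) this requires $x\ne0$, but $0$ does not solve $(F,G-{\rm Id})$. For the ${\bf R}_0^K$-property, restrict to the unit sphere. Its dimension is less than the codimension of $\M$, so transversality means that its image misses $\M$.
\end{proof}

We now define $D_r$. A {\it cell} is a pair of integers $(a,b)$ with $1\le a\le b$. It has {\it row} $a$, {\it column} $b$ and {\it level} $b-a$. A {\it path from $i$} starts at $(1,i)$, takes steps $(a,b)\to(a+1,b)$ or $(a,b)\to(a,b-1)$, and ends at level $0$. It has one cell on each of the levels $0,\dots,i-1$, and there are $2^{i-1}$ such paths.

\begin{definition}
For a finite set $I$ of positive integers, an {\it $I$-system} is a family $S=(P_i)_{i\in I}$ of pairwise disjoint paths, where $P_i$ is a path from $i$. Let $\psi_I$ be the number of $I$-systems, with $\psi_\emptyset=1$, and put
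\begin{equation}\label{D}
D_r=D_r(p,q):=\sum_{I\subset[r]}\psi_I\,\psi_{I^c}\,q^{w(I)}p^{w(I^c)}.
\end{equation}
\end{definition}

A step raises the row by $0$ or $1$. Hence on each level the rows of the paths of a system increase with $i$. In particular $S$ is determined by its set of cells, which we also call $S$. The Lindstr\"om--Gessel--Viennot lemma \cite{GV} gives
\begin{equation}\label{LGV}
\psi_I=\sum_{|J|=|I|}\det\left[\binom{i-1}{j-1}\right]_{i\in I,\,j\in J}.
\end{equation}
Deleting the path from $r+1$ shows that
\begin{equation}\label{rec}
D_{r+1}\le2^r(p^{r+1}+q^{r+1})D_r.
\end{equation}
All three of $N_r$, $\Delta_r$ and $D_r$ are symmetric in $p$ and $q$.

\begin{exam}
We have $D_1=p+q$ and $D_2=p^3+2p^2q+2pq^2+q^3$. For $p=q=1$, the first four values of $D_r$ are $2,6,28,204$.
\end{exam}

\section{Upper bounds and their growth rate}\label{S3}

We begin with two formulas for $\psi_I$. The first is known \cite{LLT}. We include its proof because the second comes out of the same identity.

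\begin{lemma}\label{psi}
Write $I=\{i_1<\dots<i_k\}$. For small $y_1,\dots,y_k$,
\begin{equation}\label{gf}
\sum_{|I|=k}\psi_I\det[y_a^{i_b-1}]=\frac{\prod_{a<b}(y_b-y_a)}{\prod_{a\le b}(1-y_a-y_b)}.
\end{equation}
Moreover,
\begin{equation}\label{psiint}
\psi_I=\int_{0<\xi_1<\dots<\xi_k}\det\left[\frac{(2\xi_a)^{i_b-1}}{(i_b-1)!}\right]e^{-\sum_a\xi_a}\,d\xi.
\end{equation}
\end{lemma}

\begin{proof}
We use the Schur--Littlewood identity \cite[I.5, Example 4]{Mac},
\begin{equation}\label{SL}
\sum_{1\le j_1<\dots<j_k}\det[\eta_a^{j_b-1}]=\prod_a\frac1{1-\eta_a}\prod_{a<b}\frac{\eta_b-\eta_a}{1-\eta_a\eta_b}.
\end{equation}
For $\eta_a=y_a/(1-y_a)$ we have $\sum_i\binom{i-1}{j-1}y_a^{i-1}=\eta_a^{j-1}/(1-y_a)$. So \eqref{LGV}, the Cauchy--Binet formula and \eqref{SL} give \eqref{gf}.

Now put $\eta_a=e^{-\epsilon(1-2y_a)}$ in \eqref{SL}, multiply by $\epsilon^k$ and let $\epsilon\downarrow0$. This shows that the right side of \eqref{gf} equals
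$$\int_{0<\xi_1<\dots<\xi_k}\det[e^{2y_a\xi_b}]\,e^{-\sum_b\xi_b}\,d\xi.$$
Expanding in $y$ and comparing coefficients gives \eqref{psiint}.
\end{proof}

\begin{theorem}\label{upper}
For all $r,p,q\ge1$, we have $N_r\le D_r$ and $\Delta_r\le2D_r/\max\{p,q\}$.
\end{theorem}

\begin{proof}
Fix $0\le k\le r$. Let $U$ be the tautological bundle on the Grassmannian ${\rm Gr}$ of $k$-planes in $\mathbb C^r$, and let $U^\perp$ be its annihilator for the standard bilinear form. Regard $S^2U$ as the symmetric matrices with range in $U$, and put
$$E_1:=S^2\mathbb C^r/S^2U,\qquad E_2:=S^2\mathbb C^r/S^2(U^\perp).$$
After homogenization, $(F,G)$ defines a section of
$$E:=(E_1\otimes\mathcal O(p))\oplus(E_2\otimes\mathcal O(q))\quad\text{on}\quad\mathbb P^n\times{\rm Gr}.$$
This bundle is globally generated, and its rank $n+k(r-k)$ is the dimension of the base. Isolated zeros of a holomorphic section persist under perturbation, and a general section has $\int c_{\rm top}(E)$ zeros. So this number bounds the number of isolated zeros.

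We compute it as in \cite{BR}; see \cite[Chapter 14]{Fu} for the Schubert calculus. Let $y_a$ be the Chern roots of $U^*$. By \eqref{gf},
$$c(E_1)=\prod_{a\le b}(1-y_a-y_b)^{-1}=\sum_{|I|=k}\psi_I\,s_I(U^*),$$
where $s_I$ is the Schur polynomial of the partition $(i_k-k,\dots,i_1-1)$. Likewise $c(E_2)=\sum_{|J|=r-k}\psi_Js_J((U^\perp)^*)$. By the duality of Schubert classes, $\int_{\rm Gr}s_I(U^*)s_J((U^\perp)^*)$ is $1$ if $I$ and $J$ partition $[r]$, and is $0$ otherwise. Since ${\rm rank}\,E_1-\deg s_I=n-w(I)$, and similarly for $E_2$, we obtain
$$\int c_{\rm top}(E)=\sum_{I\subset[r],\,|I|=k}\psi_I\psi_{I^c}\,p^{w(I^c)}q^{w(I)}.$$

Let $x$ be a nondegenerate solution with ${\rm rank}\,F(x)=k$. Then $(x,{\rm range}\,F(x))$ is a zero of the section. At any nearby zero $(x',U')$, we have $U'={\rm range}\,F(x')$, and $\Psi(x')$ lies in
$$\{(X,Y)\mid XY=0,\ {\rm rank}\,X=k,\ {\rm rank}\,Y=r-k\}.$$
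This is a complex manifold of dimension $n$, whose real points near $\Psi(x)$ form $\M^\circ$. By transversality the zero is isolated. Summing over $k$ gives $N_r\le D_r$.

For the degree, assume $p\le q$. By Lemma \ref{generic}, it suffices to treat an ${\bf R}_0^K$-pair $(F,G)$ for which all solutions of $(F,G-{\rm Id})$ are nondegenerate. These solutions are nonzero. If $\omega^q=1$, then $(x,U)\mapsto(\omega x,U)$ preserves the zero set of the section defined by $(F,G-{\rm Id})$. So each solution gives an orbit of $q$ isolated zeros, of which at most two are real. There are therefore at most $2D_r/q$ solutions, and Lemma \ref{generic}(i) finishes the proof.
\end{proof}

\begin{theorem}\label{growth}
For fixed $p,q$, formula \eqref{gamma} holds.
\end{theorem}

\begin{proof}
Let $W(\xi):=\xi/q$ for $\xi\ge0$ and $W(\xi):=-\xi/p$ for $\xi<0$. Consider the Vandermonde determinant $\det[(2\xi_a)^{i-1}/(i-1)!]_{a,i\in[r]}$ for $\xi_1<\dots<\xi_r$, where exactly $j$ of the $\xi_a$ are negative. Expand it along these $j$ rows, and rewrite their minors in terms of the $|\xi_a|$ in increasing order. The term with column set $J$ has sign
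$$(-1)^{w(J)+j(j+1)/2}\,(-1)^{w(J)-j}\,(-1)^{j(j-1)/2}=1.$$
So \eqref{psiint}, followed by the substitution $\xi\mapsto r\xi$, gives
\begin{equation}\label{Dint}
D_r=\frac{2^{r(r-1)/2}\,r^n}{\prod_{i=1}^ri!}\int_{\R^r}\prod_{a<b}|\xi_a-\xi_b|\;e^{-r\sum_aW(\xi_a)}\,d\xi.
\end{equation}

We use two standard facts, valid for continuous $W$ of at least linear growth \cite[Section 2.6]{AGZ}. First, the integral in \eqref{Dint} is $\exp(-r^2\mathcal E+o(r^2))$, where $\mathcal E$ is the minimum over probability measures $\mu$ of
$$\int W\,d\mu-\frac12\iint\log|\xi-\eta|\,d\mu(\xi)\,d\mu(\eta).$$
Second, a compactly supported $\mu$ is the minimizer if $W(\xi)-\int\log|\xi-\eta|\,d\mu(\eta)$ is constant on its support and is not smaller elsewhere. Since $\log\prod_{i\le r}i!=\frac12r^2\log r-\frac34r^2+o(r^2)$, the first fact gives
\begin{equation}\label{lim}
r^{-2}\log D_r\to\tfrac12\log2+\tfrac34-\mathcal E.
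\end{equation}

We find the minimizer as an average of arcsine laws, in the manner of \cite{BuR}. Put $\vartheta:=\pi q/(p+q)$ and $T:=[-\gamma(1+\cos\vartheta),\,\gamma(1-\cos\vartheta)]$. Let $\mu_\tau$ be the arcsine law on $\tau T$, and let $\mu:=\int_0^1\mu_\tau\,d\tau$. The Green function $g$ of the complement of $T$ vanishes on $T$ and equals $v$ at $\gamma(\pm\cosh v-\cos\vartheta)$ for $v\ge0$. We have $\int\log|\xi-\eta|\,d\mu_\tau(\eta)=\log(\tau\gamma/2)+g(\xi/\tau)$, and hence
$$\int\log|\xi-\eta|\,d\mu(\eta)=\log\frac\gamma2-1+\int_0^1g(\xi/\tau)\,d\tau.$$
For $\xi>0$, a substitution and an integration by parts give
\begin{align*}
\int_0^1g(\xi/\tau)\,d\tau&=\xi\int_\xi^\infty\frac{g(u)}{u^2}\,du\le\xi\int_0^\infty\frac{g(u)}{u^2}\,du\\
&=\frac\xi\gamma\int_0^\infty\frac{dv}{\cosh v-\cos\vartheta}=\frac{\xi(\pi-\vartheta)}{\gamma\sin\vartheta}=\frac\xi q,
\end{align*}
with equality if $\xi\in T$. For $\xi<0$ the same computation gives the bound $|\xi|\vartheta/(\gamma\sin\vartheta)=|\xi|/p$, again with equality on $T$. So $\mu$ is the minimizer.

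Comparing $\mu$ with its dilates shows that $\int W\,d\mu=\frac12$. Therefore
$$\mathcal E=\tfrac12-\tfrac12\left(\log\tfrac\gamma2-1+\tfrac12\right)=\tfrac34-\tfrac12\log\tfrac\gamma2.$$
The limit in \eqref{lim} is $\frac12\log\gamma$, as required.
\end{proof}

\section{Problems with many solutions}\label{S4}

In this section we realize pairs of path systems as solutions. We treat one matrix first, then a complementary pair, and then maps of higher degree.

Fix $I\subset[r]$ and put $k_h:=|\{i\in I\mid i>h\}|$, so that $\sum_{h\ge0}k_h=w(I)$. Let $\rho_h(X)$ be the rank of the columns $h+1,\dots,r$ of $X$, and define
$$C_I:=\{X\succeq0\mid\rho_h(X)=k_h\text{ for }0\le h<r\}.$$
By echelon form, each $X\in C_I$ is uniquely of the form $UAU^\top$. Here $A=X_{II}\succ0$, the columns of $U$ are indexed by $I$, the rows of $U$ in $I$ form an identity matrix, and $U_{ji}=0$ for $j>i$. Factor $A=RR^\top$ with $R$ upper triangular with positive diagonal. The columns $u_i$ of $UR$ give a second global chart of $C_I$, with convex domain:
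\begin{equation}\label{chol}
X=\sum_{i\in I}u_iu_i^\top,\qquad u_i=(u_{i1},\dots,u_{ii},0,\dots,0)^\top,\quad u_{ii}>0.
\end{equation}

Choose signs $\varepsilon_{0,a}\in\{\pm1\}$, and put $\varepsilon_{h,a}:=1$ for $h\ge1$. Put $c_{h,a}:=2^a$ for $h\le1$ and $c_{h,a}:=a$ for $h\ge2$. For $z\in\Sy^r$ define
$$m_{h,e}(z):=\sum_{a=1}^{r-h}\varepsilon_{h,a}\,c_{h,a}^{\,e}\,z_{a,a+h}.$$
Let $V_I\subset\Sy^r$ be the affine space given, for every $h$ with $k_h\ge1$, by
\begin{equation}\label{V}
m_{h,0}(z)=\dots=m_{h,k_h-2}(z)=0,\qquad m_{h,k_h-1}(z)=1.
\end{equation}
Let $\lambda_I(z)$ be the vector of these $w(I)$ linear forms. By Vandermonde's determinant they are independent, and every $z\in V_I$ has at least $k_h$ nonzero entries on level $h$.

Let $S$ be an $I$-system, and let $A_h$ be the set of rows of its $k_h$ cells of level $h$. Exactly one point $z^S\in V_I$ vanishes on all cells outside $S$. The formulas for divided differences of monomials give, for $a\in A_h$,
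\begin{equation}\label{zS}
z^S_{a,a+h}=\frac{\varepsilon_{h,a}}{\prod_{a'\in A_h\setminus\{a\}}(c_{h,a}-c_{h,a'})},\qquad m_{h,k_h}(z^S)=\sum_{a'\in A_h}c_{h,a'}.
\end{equation}
So on a cell $(a,a+h)$ of $P_i$, the sign of $z^S$ is $\varepsilon_{h,a}\sigma_i$, where $\sigma_i:=(-1)^{k_i}$. We call $S$ {\it positive} (respectively {\it negative}) if $z^S$ is positive (respectively negative) on all cells of $S$ of level $0$. Let $a(i)$ be the row of the cell of $P_i$ of level $1$, and put
\begin{equation}\label{sgn}
\sgn S:=\prod_{(a,b)\in S}(-1)^a\prod_{i\in I,\ i\ge2}\sigma_i^{\,a(i)}.
\end{equation}
Finally, for $t>0$ define the scaling $(\Gamma_tz)_{ab}:=t^{(a-b)^2}z_{ab}$.

\begin{lemma}\label{limit}
Let $t_\nu\downarrow0$ and $z_\nu\to z\in V_I$. Then $\rho_h(\Gamma_{t_\nu}z_\nu)\ge k_h$ for all $h$ and all large $\nu$. If equality holds for all $h$ and all large $\nu$, then $z=z^S$ for an $I$-system $S$.
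\end{lemma}

\begin{proof}
A {\it chain} is a sequence of cells $(a_e,b_e)$ at which $z$ is nonzero and whose rows and columns both increase strictly. By the rearrangement inequality, the identity is the only permutation $\varpi$ minimizing $\sum_e(a_e-b_{\varpi(e)})^2$. So the minor of $\Gamma_ty$ on these rows and columns, divided by a power of $t$, is a polynomial in $(y,t)$ that equals $\prod_ey_{a_eb_e}$ at $t=0$. Consequently, a chain of length $d$ in the columns $>h$ forces $\rho_h(\Gamma_{t_\nu}z_\nu)\ge d$ for large $\nu$. The nonzero cells of level $h$ form such a chain, which proves the first claim.

Suppose that equality holds. Then every chain in the columns $>h$ has length at most $k_h$, and $z$ has exactly $k_h$ nonzero cells on level $h$. Let their rows be $\alpha_1>\dots>\alpha_{k_h}$, and let those on level $h+1$ be $\beta_1>\dots>\beta_{k_{h+1}}$. For $e\le k_{h+1}$, two cases are impossible.
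\begin{itemize}
\item If $\alpha_e\ge\beta_e+2$, then $\beta_{k_{h+1}},\dots,\beta_e,\alpha_e,\dots,\alpha_1$ give a chain of length $k_{h+1}+1$ in the columns $>h+1$.
\item If $\alpha_e<\beta_e$, then $\alpha_{k_h},\dots,\alpha_e,\beta_e,\dots,\beta_1$ give a chain of length $k_h+1$ in the columns $>h$.
\end{itemize}
Hence $\alpha_e\in\{\beta_e,\beta_e+1\}$, so the $e$-th cells of the two levels are joined by a step. If $h+1\in I$, then $k_h=k_{h+1}+1$. In that case $\alpha_{k_h}=1$, since otherwise level $h$ would give a chain of length $k_h$ in the columns $>h+1$. Thus the nonzero cells of $z$ form an $I$-system.
\end{proof}

\begin{lemma}\label{one}
Let $S$ be a positive $I$-system. Then $z^S$ has a neighborhood which, for all small $t>0$, contains exactly one $z\in V_I$ with $\Gamma_tz\in C_I$. This point tends to $z^S$ as $t\downarrow0$. At this point, the Jacobian determinant of $\lambda_I\circ\Gamma_t^{-1}$ in the chart \eqref{chol} is nonzero and has sign $\kappa_I\sgn S$, where $\kappa_I$ does not depend on $S$.
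\end{lemma}

\begin{proof}
{\bf Uniqueness}. Let $(a,a+h)\notin S$. The minor with rows $A_h\cup\{a\}$ and columns $h+(A_h\cup\{a\})$ vanishes on $C_I$. As in the previous proof, this gives a polynomial equation in $(z,t)$ which at $t=0$ reads
$$z_{a,a+h}\prod_{a'\in A_h}z_{a',a'+h}=0.$$
Together with \eqref{V}, these are $n$ equations whose Jacobian in $z$ is nonsingular at $(z^S,0)$. The implicit function theorem gives uniqueness.

{\bf Existence}. For each path $P_i$ we construct $\varphi_i:[i]\to\mathbb Z$ with
\begin{equation}\label{pot}
\varphi_i(a)+\varphi_i(b)\ge(b-a)^2\quad(a\le b\le i),\quad\text{with equality exactly on }P_i.
\end{equation}
Read from level $0$ upwards, the cells of $P_i$ are intervals $[a,b]$ that grow by one element at a time. Put $\varphi_i=0$ on the first one. When $[a,b]$ grows to $[a,b+1]$, put $\varphi_i(b+1):=\varphi_i(b)+2(b-a)+1>0$. For $a\le c\le b$ we then have
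$$\varphi_i(c)+\varphi_i(b+1)-(b+1-c)^2=\varphi_i(c)+\varphi_i(b)-(b-c)^2+2(c-a).$$
By induction this is zero for $c=a$ and positive for $c>a$. Growth to the left is symmetric. This proves \eqref{pot}.

Substitute $u_{ia}=t^{\varphi_i(a)}v_{ia}$ in \eqref{chol}. By \eqref{pot}, $z(v,t):=\Gamma_t^{-1}X$ is a polynomial in $(v,t)$. Since the paths are disjoint, $z(v,0)$ vanishes outside $S$, and
$$z_{ab}(v,0)=v_{ia}v_{ib}\quad\text{for }(a,b)\in P_i.$$
The cells of $P_i$ of positive level are the edges of a tree on $[i]$, and $z^S$ is positive on the remaining cell. So $z(v,0)=z^S$ has exactly one solution $v$ with all $v_{ii}>0$, and all its entries are nonzero. We show next that $\lambda_I(z(\cdot,0))$ has a nonzero Jacobian determinant at $v$. Existence then follows from the implicit function theorem.

{\bf Sign}. The substitution $v\mapsto u$ preserves orientation, so it suffices to find the sign of that determinant. Label the cells of $S$ by their path and level. The determinant is then a product of two factors.

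The first factor is the determinant of $\lambda_I$ on the cells of $S$. Up to a fixed permutation sign, it is a product of positive Vandermonde determinants and of $\prod_{a\in A_0}\varepsilon_{0,a}$. As $S$ is positive, the last product equals $\prod_i\sigma_i$. So the sign of the first factor does not depend on $S$.

The second factor is a product over the paths. Let $(a_h,b_h)$ be the cell of $P_i$ of level $h$. Let $n_0:=a_0$, and let $n_h$ be the element added to the interval at level $h\ge1$. If the variables $v_{ia}$ are taken in the order $a=n_0,\dots,n_{i-1}$, the Jacobian matrix of $(v_{ia_h}v_{ib_h})_h$ is triangular. Its determinant is
$$2\prod_hz^S_{a_hb_h}\Big/\prod_av_{ia}.$$
The numerator has sign $\sigma_i^{i-1}$, which does not depend on $S$. For $i=1$ the denominator is positive. For $i\ge2$, every cell of positive level satisfies $a_h\le a(i)<b_h$. So $v_{ia}$ has sign $\sigma_i$ for $a\le a(i)$ and is positive for $a>a(i)$, and the denominator has sign $\sigma_i^{a(i)}$.

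It remains to restore the natural order of the variables. The number of inversions of $(n_0,\dots,n_{i-1})$ is the sum of those $h$ at which the interval grows to the left, which equals $\sum_h(a_h-1)$. Multiplying over all paths gives \eqref{sgn}, up to a sign that does not depend on $S$.
\end{proof}

We now couple two matrices, using $Q_s:={\rm diag}(s^{-1},\dots,s^{-r})$.

\begin{lemma}\label{rank}
Let $s_\nu\downarrow0$ and $(X_\nu,Y_\nu)\to(X,Y)$ in $\Sy^r\times\Sy^r$, with $X_\nu Q_{s_\nu}Y_\nu=0$. Then
\begin{equation}\label{rk}
\rho_h(X)+\rho_h(Y)\le r-h\qquad(0\le h<r).
\end{equation}
\end{lemma}

\begin{proof}
Call the first $h$ coordinates of a vector its head and the others its tail. For large $\nu$, the ranges of $X_\nu$ and $Y_\nu$ contain subspaces of dimensions $\rho_h(X)$ and $\rho_h(Y)$ on which $\|{\rm head}\|\le C\|{\rm tail}\|$, with $C$ independent of $\nu$. If \eqref{rk} fails, these two subspaces contain vectors $u$ and $v$ with a common tail of norm $1$. Then $0=u^\top Q_{s_\nu}v\ge s_\nu^{-h-1}-C^2s_\nu^{-h}$, which is false for large $\nu$.
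\end{proof}

Put $J:=I^c$, and form $V_J$ with its own signs. Identify $V:=V_I\times V_J$ with $\R^n$ by affine isomorphisms $\iota:\R^{w(J)}\to V_I$ and $\iota':\R^{w(I)}\to V_J$. A {\it model point} is a point $(z^S,z^{S'})\in V$, where $S$ is an $I$-system and $S'$ is a $J$-system. It is {\it positive} if $S$ and $S'$ are both positive. Define affine maps on $V$ by
$$f(z,z'):=\Gamma_tz,\qquad g(z,z'):=Q_s(\Gamma_tz')Q_s.$$

\begin{proposition}\label{affine}
Let $\mathcal D\subset V$ be a closed ball containing all model points in its interior, and let $\delta>0$. There are $t,s>0$ and a sign $\kappa$ with the following properties.
\begin{itemize}
\item[\rm(i)] The solutions of $(f,g)$ in $\mathcal D$ correspond bijectively to the positive model points. The solution corresponding to $(z^S,z^{S'})$ lies within $\delta$ of it, is nondegenerate, and has index $\kappa\sgn S\sgn S'$.
\item[\rm(ii)] Every solution of $(f,-g)$ in $\mathcal D$ lies within $\delta$ of a model point with $S'$ negative.
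\item[\rm(iii)] At all solutions in {\rm(i)} and {\rm(ii)}, we have $f_{II}\succ0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf Choice of $t$}. Let $T_t^\pm$ be the compact set of $(z,z')\in\mathcal D$ for which $X=\Gamma_tz$ and $Y=\pm\Gamma_tz'$ are positive semidefinite and satisfy \eqref{rk}. Take a convergent sequence of points of $T^\pm_{t_\nu}$, with $t_\nu\downarrow0$. The lower bounds of Lemma \ref{limit} for $I$ and $J$ add up to $r-h$, so by \eqref{rk} both are equalities. Hence $(X,Y)\in C_I\times C_J$ for large $\nu$, and the limit is a model point. Since $\Gamma_t$ fixes the diagonal, $S$ is positive, and $S'$ is positive or negative according to the sign $\pm$.

By compactness, for small $t$ every point of $T_t^\pm$ has $(X,Y)\in C_I\times C_J$ and is as close as we wish to such a model point. By Lemma \ref{one}, $T_t^+$ then consists of exactly one point for each positive model point. Fix such a $t$, with all these distances less than $\delta$.

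{\bf Choice of $s$}. A point of $V$ solves $(f,\pm g)$ exactly when $(X,Y)=(\Gamma_tz,\pm\Gamma_tz')$ lies in
$$\M_s:=\{(X,Y)\mid X\succeq0,\ Y\succeq0,\ XQ_sY=0\}.$$
By Lemma \ref{rank}, the solutions in $\mathcal D$ approach $T_t^\pm$ as $s\downarrow0$. This gives (ii) and (iii).

For (i), consider the points of $\M_s$ with $A:=X_{II}\succ0$ and $B:=Y_{JJ}\succ0$. There $X$ and $Y$ have ranks exactly $|I|$ and $|J|$. So $X=UAU^\top$ and $Y=\tilde UB\tilde U^\top$, where the rows of $U$ in $I$ and the rows of $\tilde U$ in $J$ form identity matrices. The equation $U^\top Q_s\tilde U=0$ says that, for $i\in I$ and $j\in J$,
$$\tilde U_{ij}=-s^{i-j}U_{ji}\quad\text{if }j<i,\qquad U_{ji}=-s^{j-i}\tilde U_{ij}\quad\text{if }i<j.$$
Take $A$, $B$ and the entries on the right sides as parameters. We obtain a chart $\chi_s$ of this part of $\M_s$, polynomial in $s$, whose domain is convex and does not depend on $s$. The parameters are recovered from $(X,Y)$ by a smooth map that does not depend on $s$. At $s=0$ we get the echelon chart of $C_I\times C_J$.

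By Lemma \ref{one}, the Jacobian determinant of $(\lambda_I\Gamma_t^{-1},\lambda_J\Gamma_t^{-1})\circ\chi_0$ is nonzero at each point of $T_t^+$. Its sign is a constant times $\sgn S\sgn S'$. By the implicit function theorem, for small $s$ there is exactly one solution near each point of $T_t^+$, and the determinant formed with $\chi_s$ has the same sign there.

The kernel of $(\lambda_I,\lambda_J)$ is the direction space of $V$. So this determinant is a fixed nonzero multiple of the one in Lemma \ref{chart}, for the chart of $\M^\circ$ obtained by composing $\chi_s$ with $(X,Y)\mapsto(X,Q_sYQ_s)$. This proves (i).
\end{proof}

To pass to degrees $p$ and $q$, write $x=(x',x'')\in\R^{w(J)}\times\R^{w(I)}$ and put
\begin{equation}\label{fold}
Z(x):=\big(\iota(M\pi_p(x')),\ \iota'(M\pi_q(x''))\big)\in V,\qquad F:=f\circ Z,\qquad G:=g\circ Z.
\end{equation}
Then $\deg F\le p$ and $\deg G\le q$. Let $\mathcal G:=[p]^{w(J)}\times[q]^{w(I)}$. For large $M$, each point of a given bounded subset of $V$ has exactly $|\mathcal G|$ preimages under $Z$, one near each point of $\mathcal G$. They tend to these grid points uniformly as $M\to\infty$. At the preimage near $\mathbf g\in\mathcal G$, the Jacobian determinant of $Z$ is nonzero, and its sign is a constant times $(-1)^{\sum_j\mathbf g_j}$.

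Choose $M$ first and then apply Proposition \ref{affine}. Each positive model point and each $\mathbf g\in\mathcal G$ then give a nondegenerate solution of $(F,G)$, of index
\begin{equation}\label{index}
\kappa'\,\sgn S\,\sgn S'\,(-1)^{\sum_j\mathbf g_j},
\end{equation}
where $\kappa'$ is a constant sign.

\begin{theorem}\label{many}
For all $r,p,q\ge1$, we have $4^{-r}D_r\le N_r\le D_r$.
\end{theorem}

\begin{proof}
Choose $I$ giving the largest term of \eqref{D}, so that $\psi_I\psi_J|\mathcal G|\ge2^{-r}D_r$. A pair $(S,S')$ has $r$ cells of level $0$ in total. If the signs defining $V_I$ and $V_J$ are chosen uniformly at random, its model point is positive with probability $2^{-r}$. So some choice gives at least $2^{-r}\psi_I\psi_J$ positive model points, and \eqref{fold} gives the lower bound. The upper bound is in Theorem \ref{upper}.
\end{proof}

\section{Tensor pairs of large degree}\label{S5}

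The indices \eqref{index} take both signs and may cancel. However, by \eqref{zS} the data that determine $\sgn S$ are values of linear functions at $z^S$. This lets us isolate many solutions of one index in a slab. The next lemma turns the signed count in a slab into a difference of two degrees.

Let $(F,G)$ be a problem over $\Sy^r_+$ with an ${\bf R}_0^K$ leading pair. Assume that all solutions of $(F,G)$ and $(F,-G)$ are nondegenerate. Let $\Omega^\pm$ be the set of $(y,\zeta)$ such that $y$ solves $(F,\pm G)$ and $\zeta\in[q]^r$. On $\Omega^\pm$ put
$$\omega^\pm(y,\zeta):=\ind_{F,\pm G}(y)\prod_j\sgn\pi_q'(\zeta_j).$$
Let $\theta(y,\zeta)$ be a polynomial of degree at most $q$, and let $c\in\R$. For $(x,\eta,x_0)\in\R^n\times\R^r\times\R$, write $y=x/x_0$ and $\zeta=\eta/x_0$, and define
$$\hat F:=x_0^p\begin{pmatrix}F(y)&0\\0&1\end{pmatrix},\qquad
\hat G_c:=x_0^q\begin{pmatrix}G(y)&\pi_q(\zeta)\\\pi_q(\zeta)^\top&\theta(y,\zeta)-c\end{pmatrix}.$$
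These are homogeneous polynomial maps of degrees $p$ and $q$ in $\hat n:=n+r+1=\dim\Sy^{r+1}$ variables. We order the coordinates of $\Sy^{r+1}$ as upper left block, border, corner.

\begin{lemma}\label{susp}
If $c\notin\theta(\Omega^+\cup\Omega^-)$, then $(\hat F,\hat G_c)$ is an ${\bf R}_0^K$-pair for $K=\Sy^{r+1}_+$. Put
$$d^+(c):=\sum_{\Omega^+\cap\{\theta>c\}}\omega^+,\qquad d^-(c):=\sum_{\Omega^-\cap\{\theta<c\}}\omega^-.$$
The degree of the pair is
$$\begin{cases}d^+(c)&\text{if $p$ is odd},\\(1+(-1)^{\hat n})\,d^+(c)&\text{if $p$ and $q$ are even},\\d^+(c)-(-1)^nd^-(c)&\text{if $p$ is even and $q$ is odd}.\end{cases}$$
\end{lemma}

\begin{proof}
Let $E_0$ be the matrix whose only nonzero entry is a $1$ in the corner. Consider a solution of $(\hat F,\hat G_c-\beta E_0)$ with $\beta\in\{0,1\}$.

Suppose that $x_0=0$. The upper left blocks show that $x$ solves $(F^\infty,G^\infty)$, so $x=0$. Semidefiniteness then forces the border $(\eta_j^q)_j$ to vanish. So $\eta=0$, and the corner shows that $\beta=0$.

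If $x_0\ne0$, the point is a solution exactly when
$$x_0^p>0,\qquad(F(y),x_0^qG(y))\in\M,\qquad\zeta\in[q]^r,\qquad x_0^q(\theta(y,\zeta)-c)=\beta.$$
For $\beta=0$ this is impossible by the choice of $c$. So the pair is ${\bf R}_0^K$.

Let $\beta=1$. The solutions with $x_0>0$ correspond to the points of $\Omega^+$ with $\theta>c$. We compute their indices in the positively oriented coordinates $(y,\zeta,x_0)$. In an eigenbasis of a nonsingular matrix, the derivative of $P_K$ multiplies each entry by the divided difference of $\max\{\cdot,0\}$ at the two corresponding eigenvalues \cite[Section V.3]{Bh}. At our solution, $\hat F-\hat G_c+E_0$ is nonsingular and block diagonal, with positive corner. So the Jacobian matrix of the natural map has the form
$$\begin{pmatrix}L_1&0&0\\0&L_2\,{\rm diag}(x_0^q\pi_q'(\zeta_j))&0\\ *&*&q/x_0\end{pmatrix}.$$
Here $L_2\succ0$, and $L_1$ is the derivative of $\Phi(x_0^pF(y),x_0^qG(y))$ in $y$. Positive scalings of $X$ and $Y$ preserve $\M^\circ$. Hence $L_1$ is nonsingular for every $x_0>0$, and $\sgn\det L_1=\ind_{F,G}(y)$. The index is therefore $\omega^+(y,\zeta)$, and these solutions contribute $d^+(c)$.

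For odd $p$ there are no solutions with $x_0<0$. For even $p$, compose with the antipodal map, which multiplies indices by $(-1)^{\hat n}$. If $q$ is even, the problem is unchanged. If $q$ is odd, then $G$, $\pi_q$, $\theta$ and $c$ change sign, and the computation above gives the contribution $(-1)^{\hat n+r}d^-(c)=-(-1)^nd^-(c)$. Lemma \ref{generic}(i) completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $r\ge2$ and $p,q\ge1$. If $p,q$ are even and $n=r(r+1)/2$ is odd, then $\Delta_r=0$. Otherwise
$$256^{-r}\,\frac{D_r}{\max\{p,q\}}\le\Delta_r\le\frac{2D_r}{\max\{p,q\}}.$$
\end{theorem}

\begin{proof}
If $p,q$ are even, the natural map of a homogeneous pair is even, so its degree vanishes in odd dimension. The upper bound is in Theorem \ref{upper}. For the lower bound, assume $p\le q$. We prove it for matrices of size $r+1$ with $r\ge1$, assuming that $\hat n$ is even if $p,q$ are even.

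{\bf Step 1: a large class of model points}. Choose $I\subset[r]$ with $\psi_I\psi_J|\mathcal G|\ge2^{-r}D_r$. Classify the pairs $(S,S')$ by the following data:
\begin{itemize}
\item the cells of $S$ and of $S'$ of level $0$, with at most $4^r$ possibilities;
\item their cells of level $1$, with at most $2^r$ possibilities once level $0$ is known;
\item the sum of the rows of all their other cells, with at most $r^3+1\le4^r$ possibilities.
\end{itemize}
Some class $\mathcal C$ has at least $32^{-r}\psi_I\psi_J$ members. Choose the signs defining $V_I$ and $V_J$ so that its model points are positive. By \eqref{sgn}, $\sgn S\sgn S'$ is constant on $\mathcal C$.

Consider five linear functions on $V$: the functions $m_{0,k_0}$ and $m_{1,k_1}$ on each of the two factors, and the sum over both factors of all $m_{h,k_h}$ with $h\ge2$. By \eqref{zS} and the choice of the $c_{h,a}$, their values at a model point are nonnegative integers that encode exactly its class. Use them as digits in a large base and subtract a constant. This gives an affine function $\theta_0$ on $V$ that vanishes at the model points of $\mathcal C$ and has $|\theta_0|\ge1$ at all other model points.

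{\bf Step 2: a large class of grid points}. The coordinate sum takes at most $(n+r)q$ values on $\mathcal G\times[q]^r$. Take the more frequent parity, and let $e_1,\dots,e_q$ be the most frequent values of that parity, with repetitions if there are fewer than $q$. Together they account for a fraction at least $1/(2(n+r))\ge2^{-r-2}$ of the grid.

Call $(S,S',\mathbf g,\zeta)$ {\it selected} if $(S,S')\in\mathcal C$ and the coordinate sum of $(\mathbf g,\zeta)\in\mathcal G\times[q]^r$ is one of the $e_i$. The number $H$ of selected tuples satisfies
\begin{equation}\label{H}
H\ge2^{-7r-2}q^rD_r.
\end{equation}
Let $M_0$ be at least $1+|\theta_0|$ at every model point. With $Z$ from \eqref{fold}, put
$$\theta_1(y,\zeta):=\theta_0(Z(y))+M_0\prod_{i=1}^q\Big(\sum_jy_j+\sum_j\zeta_j-e_i\Big).$$
This polynomial has degree at most $q$. Take $\delta$ small and $M$ large. Whenever $Z(y)$ is within $\delta$ of a model point and $\zeta\in[q]^r$, the point $y$ lies in $(0,q+1)^n$ near some $\mathbf g\in\mathcal G$, and
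\begin{equation}\label{sep}
|\theta_1(y,\zeta)|<\tfrac14\ \text{ if the tuple is selected},\qquad|\theta_1(y,\zeta)|>\tfrac34\ \text{ otherwise}.
\end{equation}

{\bf Step 3: the problem $(F,G)$}. Let $\mathcal B\subset\R^n$ be the ball about $0$ of radius $1/(4(q+1)\sqrt n)$. Choose $R>(q+1)\sqrt n$ so large that $2q^rD_r$ slabs of width $1/R$ cannot cover $\mathcal B$. This is possible by comparing volumes.

Apply Proposition \ref{affine} with a ball $\mathcal D$ containing $Z(\{\|y\|\le R\})$, and define $(F,G)$ by \eqref{fold}. Then perturb $(F,G)$ slightly, keeping $\theta_1$ fixed, so that the leading pair is ${\bf R}_0^K$ and all solutions of $(F,\pm G)$ are nondegenerate (Lemma \ref{generic}). In $\{\|y\|\le R\}$, the solutions of $(F,G)$ persist with their indices and no new ones appear. The solutions of $(F,-G)$ in that ball stay close to the former solution set. So \eqref{sep} and $F_{II}\succ0$ remain valid at all of them.

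By Theorem \ref{upper}, $\Omega^+\cup\Omega^-$ has at most $2q^rD_r$ points. For each of them with $\|y\|>R$, the set of $\ell\in\R^n$ with $|\theta_1(y,\zeta)+\langle\ell,y\rangle|\le\frac12$ is a slab of width less than $1/R$. Choose $\ell\in\mathcal B$ outside all these slabs, and put $\theta:=\theta_1+\langle\ell,y\rangle$.

On $(0,q+1)^n$ we have $|\langle\ell,y\rangle|\le\frac14$. So by \eqref{sep}, $\theta$ does not take the values $\pm\frac12$ on $\Omega^+\cup\Omega^-$, and the points of $\Omega^+$ with $|\theta|<\frac12$ correspond exactly to the selected tuples. By \eqref{index}, $\omega^+$ has the same value $\omega\in\{\pm1\}$ at all of them. Hence
$$d^+(-\tfrac12)-d^+(\tfrac12)=\omega H.$$

{\bf Step 4: comparison of two degrees}. Suppose that $J\ne\emptyset$. Then $S'$ cannot be both positive and negative. By Proposition \ref{affine}(ii), no point of $\Omega^-$ has $|\theta|<\frac12$. So $d^-(\frac12)=d^-(-\frac12)$.

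Suppose that $J=\emptyset$. Then $F\succ0$ at all solutions of $(F,\pm G)$ with $\|y\|\le R$, and near them the natural maps are $\pm G$. The two problems thus have the same solutions in this ball, with $\omega^-=(-1)^n\omega^+$. So $d^-(\frac12)-d^-(-\frac12)=(-1)^n\omega H$.

In both cases Lemma \ref{susp} shows that the degrees of $(\hat F,\hat G_{-1/2})$ and $(\hat F,\hat G_{1/2})$ differ by $H$ or $2H$. One of them therefore has absolute value at least $H/2$. By \eqref{rec}, $D_{r+1}\le(2q)^{r+1}D_r$. Together with \eqref{H} this gives
$$\Delta_{r+1}\ge2^{-7r-3}q^rD_r\ge2^{-8r-4}\,\frac{D_{r+1}}q\ge256^{-(r+1)}\,\frac{D_{r+1}}q.\qedhere$$
\end{proof}

\begin{corollary}\label{cor}
Fix $p,q\ge1$ and let $r\to\infty$, with $n=r(r+1)/2$ even if $p,q$ are both even. Then
$$N_r=\gamma(p,q)^{n+o(n)}\qquad\text{and}\qquad\Delta_r=\gamma(p,q)^{n+o(n)}.$$
There are ${\bf R}_0^K$-pairs such that, for all lower-order tensors and almost all $({\bf a},{\bf b})$, problem \eqref{gpcp} has $\gamma(p,q)^{n+o(n)}$ solutions. If $p=1$, one may take $F(x)=x$, and the conclusion holds for almost all ${\bf b}$. No sequence of leading pairs has this property with a larger base.
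\end{corollary}

\begin{proof}
The two formulas follow from Theorems \ref{growth}, \ref{many} and \ref{main}. By Lemma \ref{generic}(ii), for any leading pair and almost all constant terms there are at most $N_r$ solutions. By Lemma \ref{generic}(i), a pair of maximal absolute degree gives at least $\Delta_r$ of them. If $p=1$, perturb $F^\infty$ to an invertible linear map and use it as the new variable. This changes the degree at most by a sign.
\end{proof}

For $p=q=1$ we obtain linear maps $L:\Sy^r\to\Sy^r$ for which
$$X\succeq0,\qquad L(X)+B\succeq0,\qquad\langle X,L(X)+B\rangle=0$$
has $(\pi/2)^{n+o(n)}$ solutions for almost every $B\in\Sy^r$. With a quadratic map in place of $L$, the optimal base is $\gamma(1,2)=4\pi/(3\sqrt3)$.

\section{Conclusion}\label{S6}

Over the real semidefinite cone, and apart from one parity obstruction, a leading tensor pair can force as many solutions, to exponential order, as a generic problem has over the complex numbers. The common growth rate is $\gamma(p,q)$.

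Three questions remain. Our bounds leave a factor $2^{O(r)}$, and we do not know whether $N_r=D_r$ in general. Our upper bound does not count degenerate isolated solutions. Finally, the construction uses real entries, and we have not determined the growth rates for the complex and quaternionic semidefinite cones.

\end{document}
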